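# Posterior Convergence of Misspecified Nonparametric Binary and Poisson Regression: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Chatterjee and Bhattacharya (2020) asserts that posterior probabilities in nonparametric binary and Poisson regression decay at the Kullback–Leibler (KL) divergence rate, even under misspecification. We show that the theorem is false as stated, in both models, because its tail condition on the prior is too weak. We then prove all its conclusions under a corrected condition. The proof is short and elementary: a Chernoff bound controls the $n$-th root of the likelihood ratio on a sieve, and the triangle inequality in $L^n$ gives the exact exponent. For binary regression with random covariates, the corrected sieve radius is sharp, and the conclusions also hold for every continuous Gaussian process prior.

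## 1 Introduction

Binary and count responses are often regressed on covariates by passing a stochastic process through a link function. For binary responses, posterior consistency was studied by Diaconis and Freedman (1993) and Coram and Lalley (2006) with step-function priors, and by Ghosal and Roy (2006) with Gaussian priors. Kleijn and van der Vaart (2006) developed a general theory for misspecified models.

Chatterjee and Bhattacharya (2020), henceforth CB, treat both types of response with general process priors. Their main result, Theorems 7 and 8, identifies the exponential rate of decay of posterior probabilities. Their argument checks the seven conditions of Shalizi (2009) for each model and invokes his theorems. Mildner (2026) has since reported errors in Shalizi's proofs and given a counterexample to his contraction-rate theorem. Mildner's Theorem 3.4 and Lemma 3.6 are the closest general results we know. They deduce consistency from a one-sided uniform bound on a growing sieve, which they take as a hypothesis.

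**CB's theorem cannot be proved under its printed assumptions, because it is false.** We construct priors satisfying those assumptions for which a posterior probability that should tend to zero tends to one. Our main theorem therefore keeps CB's conclusions and changes the condition on the prior; Section 5.1 lists the changes. Its proof consists of Lemma 1 and Appendix A, with Appendix B added for unbounded Poisson links. It uses no tests, no compactness in function space and no general theorem on posteriors.

The ingredients are classical. The $L^n$ argument is Laplace's method. Discarding the complement of a sieve by Markov's inequality is standard; see Barron, Schervish and Wasserman (1999). The size of our sieve corresponds to the entropy condition of Ghosal and Roy and to the "middle zone" of Coram and Lalley. Our first counterexample adapts constructions of Diaconis and Freedman and of Barron, Schervish and Wasserman.

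Section 2 outlines the claim and the method. Sections 3 and 4 describe the models, and Section 5 gives the assumptions. Section 6 contains the main results. Sections 7 and 8 concern rates and misspecification, and Section 9 concludes. The verifications and counterexamples are in the Appendix.

## 2 An outline of the claim and of the method

Let $\mathfrak X\subset\mathbb R^d$ be the covariate space, and let $\pi$ be a Borel prior on $\Theta=C(\mathfrak X)$ with the supremum norm $\|\cdot\|$. This includes CB's priors, which live on continuously differentiable functions. Let $R_n(\eta)$ be the likelihood ratio of $\eta$ to the truth, and $h(\eta)$ its KL divergence rate. For measurable $A$ put
$$Z_n(A)=\int_A R_n\,d\pi,\qquad \pi(A\mid\mathbf Y_n)=\frac{Z_n(A)}{Z_n(\Theta)}.$$
When $\pi(A)>0$, put $h(A)=\operatorname*{ess\,inf}_A h$ and $J(A)=h(A)-h(\Theta)$. The conclusions at issue are the following almost sure statements.

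**(C1)** $\ n^{-1}\log\pi(A\mid\mathbf Y_n)\to-J(A)$.

**(C2)** $\ \pi(A\mid\mathbf Y_n)\to0$ if $h(A)>h(\Theta)$.

CB's Assumption 3 is that, for $\beta>2h(\Theta)$,
$$\pi\Big(\max\{\|\eta\|,\|\partial_1\eta\|,\dots,\|\partial_d\eta\|\}>\exp\big((\beta n)^{1/4}\big)\Big)\le c\,e^{-\beta n}.\tag{2.1}$$
Their $n$-th sieve set is the complement of this event. They assert (C2). They also assert (C1) when $\beta>2h(A)$, or when $A$ lies in all the sieve sets from some index on.

We work with a smaller sieve $\mathcal G_n$ and verify a single property:
$$\sup_{\eta\in\mathcal G_n}\big|R_n(\eta)^{1/n}-e^{-h(\eta)}\big|\to0\quad\text{almost surely}.\tag{U}$$
Since $Z_n^{1/n}$ is an $L^n$ norm of $R_n^{1/n}$, this determines the exponent on the sieve. Off the sieve we use only $ER_n(\eta)=1$. For any non-random measurable sets $B_n$, Markov's inequality and the Borel–Cantelli lemma give
$$Z_n(B_n)\le n^2\pi(B_n)\quad\text{for all large }n,\text{ almost surely}.\tag{2.2}$$

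## 3 Model setup and preliminaries for binary regression

Given covariates $x_1,\dots,x_n$, the responses $Y_i$ are independent Bernoulli variables with means $H(\eta(x_i))$, where the link $H$ is known. Put
$$\Psi=\log\frac{H}{1-H},\qquad \theta=\Psi(\eta),\qquad b(t)=\log(1+e^t).$$
The mass function is then
$$f_\eta(y\mid x)=\exp\{y\theta(x)-b(\theta(x))\}/y!.\tag{3.1}$$
The true function $\eta_0$ need not belong to $\Theta$. Write $\mu_0=H(\eta_0)$ and $\theta_0=\Psi(\eta_0)$. With $Q$ the covariate distribution, define
$$Q_ng=\frac1n\sum_{i=1}^n g(x_i),\quad M_ng=\frac1n\sum_{i=1}^nY_ig(x_i),\quad Qg=\int g\,dQ,\quad Mg=Q(\mu_0g).$$
The KL divergence rate is
$$h(\eta)=Q\big(b(\theta)-b(\theta_0)\big)-M(\theta-\theta_0)\ge0.$$
From (3.1),
$$\frac1n\log R_n(\eta)+h(\eta)=\Delta_n(\theta)-\Delta_n(\theta_0),\qquad \Delta_n(\theta)=(M_n-M)\theta-(Q_n-Q)b(\theta).\tag{3.2}$$

## 4 Model setup and preliminaries for Poisson regression

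Now the $Y_i$ are Poisson variables with means $\lambda(x_i)$, where $\lambda=H(\eta)$. Everything in Section 3 holds with $\Psi=\log H$ and $b(t)=e^t$. The inequality $\log u\le u/2+\log2-1$ also gives
$$h(\eta)\ge\tfrac12Q\lambda-(\log2)\,Q\mu_0.\tag{4.1}$$

## 5 Assumptions and their discussion

**Assumption 1.** The set $\mathfrak X\subset\mathbb R^d$ is compact.

**Assumption 2.** The function $\eta_0$ is bounded and measurable.

**Assumption 3.** The link $H$ is continuous, and $H\ge\kappa$ for some $\kappa>0$. In the binary model it is also non-decreasing, with $H\le1-\kappa$.

**Assumption 4.** One of the following holds.

- *Random covariates.* The pairs $(x_i,Y_i)$ are iid, with $x_i\sim Q$.
- *Fixed covariates.* The measure $Q$ is normalized Lebesgue measure on $\mathfrak X$, and $\eta_0$ is continuous $Q$-almost everywhere. For each $n$ there is a partition $D_1,\dots,D_n$ of $\mathfrak X$ with $x_i\in D_i$, $Q(D_i)=1/n$ and $\max_i\operatorname{diam}D_i\to0$. The points may depend on $n$.

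Define the *resolution* $\delta_n$ of the design as follows.

| Case | Covariates | Link | $\delta_n$ |
|---|---|---|---|
| I | random | bounded | $n^{-1/d}$ |
| II | random | unbounded | $(n^{-1}\log n)^{1/d}$ |
| III | fixed | any | $\max_i\operatorname{diam}D_i$ |

**Assumption 5.** There are numbers $r_n\ge1$ with $r_n\delta_n\to0$, and constants $c$ and $\beta>h(\Theta)$, such that
$$\mathcal G_n=\{\eta:\operatorname{Lip}(\eta)\le r_n\}\quad\text{satisfies}\quad\pi(\mathcal G_n^c)\le c\,e^{-\beta n}.$$
The function $\Psi$ is uniformly continuous. In Case II, every ball of radius $s\le1$ centred in $\mathfrak X$ has $Q$-measure at least $c's^d$, for some $c'>0$.

### 5.1 Discussion of the assumptions

Assumptions 1–4 are CB's, without their differentiability requirements. For fixed covariates we have spelled out the conditions behind their use of Riemann sums. Under these assumptions $h$ is finite and continuous, and $R_n$ is jointly measurable.

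Assumption 5 replaces (2.1). On a convex $\mathfrak X$, the Lipschitz constant $\operatorname{Lip}(\eta)$ is at most $\sqrt d\max_j\|\partial_j\eta\|$. The essential change is therefore that **the derivative bound $\exp((\beta n)^{1/4})$ becomes $o(1/\delta_n)$**. In return, we need no bound on $\|\eta\|$, and $\beta>h(\Theta)$ suffices.

The last two requirements of Assumption 5 affect only the Poisson model.

- In the binary model $\Psi$ is bounded, monotone and continuous, hence uniformly continuous. Uniform continuity also holds for the clipped exponential link $\max(\kappa,e^t)$. Any other Poisson link is covered by imposing the tail condition on $\log H(\eta)$ and regarding that as the process.
- The condition on $Q$ holds for densities bounded away from zero on a convex body. Theorem 4(c) shows that it cannot be dropped.

## 6 Main results on posterior convergence

We begin with a uniform form of asymptotic equipartition, proved in Appendices A and B.

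**Theorem 1.** *Under Assumptions 1–5, (U) holds in both models.*

The next lemma passes from likelihoods to posteriors.

**Lemma 1.** *Let $\mathcal G_n$ be any non-random measurable sets satisfying (U) and $\pi(\mathcal G_n^c)\le ce^{-\beta n}$, with $\beta>h(\Theta)$. Almost surely, simultaneously for all $A$ with $\pi(A)>0$:*

1. *(C1) holds if $\beta\ge h(A)$, or if $A\subset\mathcal G_n$ for all large $n$;*
2. *(C2) holds, and the convergence is exponentially fast.*

*Proof.* Let $\|\cdot\|_n$ be the norm of $L^n(A\cap\mathcal G_n,\pi)$. The triangle inequality and (U) give
$$Z_n(A\cap\mathcal G_n)^{1/n}=\|R_n^{1/n}\|_n=\|e^{-h}\|_n+o(1).$$
For $\epsilon>0$, the set $A_\epsilon=A\cap\{h<h(A)+\epsilon\}$ has positive prior mass, and
$$e^{-h(A)-\epsilon}\,\pi(A_\epsilon\cap\mathcal G_n)^{1/n}\le\|e^{-h}\|_n\le e^{-h(A)}.$$
Since $\pi(\mathcal G_n)\to1$, it follows that
$$Z_n(A\cap\mathcal G_n)^{1/n}\to e^{-h(A)}.\tag{6.1}$$
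By (2.2), $Z_n(\mathcal G_n^c)\le cn^2e^{-\beta n}$ eventually. Hence $Z_n(A)^{1/n}\to e^{-h(A)}$ under either condition in part 1, and in particular for $A=\Theta$. Dividing gives (C1). For arbitrary $A$, the same bounds give
$$\limsup_n\frac1n\log\pi(A\mid\mathbf Y_n)\le h(\Theta)-\min\{h(A),\beta\},$$
which proves part 2. The exceptional null sets come from (U) and (2.2), and do not depend on $A$. ∎

This yields the corrected form of CB's Theorems 7 and 8.

**Theorem 2 (main theorem).** *Consider binary or Poisson regression under Assumptions 1–5. Almost surely, for every measurable $A$ with $\pi(A)>0$:*

1. *(C1) holds if $\beta\ge h(A)$, or if $A\subset\bigcap_{k\ge n}\mathcal G_k$ for some $n$;*
2. *(C2) holds.*

*With random covariates, (C1) holds for every such $A$, without further conditions.*

*Proof.* Combine Theorem 1 and Lemma 1. With random covariates, $\delta_{kn}$ has the same order as $\delta_n$ for each fixed integer $k\ge1$. So Assumption 5 also holds with $(r_{kn},k\beta)$ in place of $(r_n,\beta)$, and $k$ is arbitrary. ∎

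Gaussian priors are CB's principal example. A Gaussian measure on $C^1$ of an interval has the tail bound of Assumption 5 with $r_n$ of order $\sqrt n$, by Fernique's theorem. In higher dimensions a different sieve is needed, and Appendix C supplies it.

**Theorem 3.** *Suppose Assumptions 1–4 hold in Case I, with $\Psi$ uniformly continuous. This includes every binary model with random covariates. If $\pi$ is a Gaussian measure on $C(\mathfrak X)$, then almost surely (C1) and (C2) hold for all $A$ with $\pi(A)>0$.*

Part of CB's statement needs no tail condition. The next result applies to every set contained in one of their sieve sets.

**Corollary 1.** *Suppose Assumptions 1–4 hold and $\pi$ is carried by Lipschitz functions. Let $\pi(A)>0$, with $\|\eta\|+\operatorname{Lip}(\eta)$ bounded on $A$. Then almost surely $\limsup_n n^{-1}\log\pi(A\mid\mathbf Y_n)\le-J(A)$, so (C2) holds. If $h(\Theta)=0$, then (C1) holds.*

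*Proof.* Let $B_r=\{\|\eta\|+\operatorname{Lip}(\eta)\le r\}$ for large integers $r$. Condition the prior on $B_r$, extend $H$ from $[-r,r]$ by constants, and take $r_n=r$. Assumption 5 then holds, and (6.1) gives $Z_n(B)^{1/n}\to e^{-h(B)}$ for both $B=A$ and $B=B_r$. Therefore
$$\liminf_n Z_n(\Theta)^{1/n}\ge\sup_re^{-h(B_r)}=e^{-h(\Theta)}.$$
If $h(\Theta)=0$, then (2.2) gives the matching upper bound. ∎

The following theorem, proved in Appendix D, shows why a correction is needed.

**Theorem 4.**

*(a) In each model, with either type of covariates, there is an example satisfying CB's assumptions, including (2.1) for every $\beta>0$, in which*
$$h(A)>h(\Theta)=0\qquad\text{but}\qquad\pi(A\mid\mathbf Y_n)\to1\quad\text{almost surely}.$$
*Thus both (C1) and (C2) fail.*

*(b) Consider binary regression with uniform random covariates on $[0,1]^d$. For every $L>0$ there is a prior, carried by $\{\|\eta\|\le1\}$, with $\pi(\operatorname{Lip}(\eta)>t)\le2e^{-Lt^d}$ for all $t>0$, for which (C2) fails. Hence $r_n=o(n^{1/d})$ cannot be relaxed to $r_n=an^{1/d}$ for any $a>0$.*

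*(c) In Poisson regression with an unbounded link, (C1) can fail for a Gaussian prior satisfying (2.1) for every $\beta$. This happens for uniform covariates on $[0,1]^d$ with $d\ge3$, and for covariates with density $3x^2$ on $[0,1]$.*

CB verify uniform convergence on each *fixed* sieve set. Their passage to the growing sieve, through Shalizi's condition (S6), rests on their Lemmas 1 and 2, which state that sublevel sets of $h$ are compact. These lemmas fail: the functions $\sin(kx)$ on $[0,1]$ have bounded $h$ and no uniformly convergent subsequence.

## 7 Rate of convergence

Let $N_\epsilon=\{h\le h(\Theta)+\epsilon\}$. Under Assumptions 1–5, the proof of Lemma 1 gives, for each fixed $\epsilon>0$,
$$\limsup_n\frac1n\log\pi(N_\epsilon^c\mid\mathbf Y_n)\le-\min\{\epsilon,\beta-h(\Theta)\}\quad\text{almost surely}.$$
CB's Theorems 10 and 11 claim that $\pi(N_{\epsilon_n}\mid\mathbf Y_n)\to1$ whenever $\epsilon_n\to0$ and $n\epsilon_n\to\infty$. Theorem 4(a) refutes this. Remark 1 in Appendix D shows that the claim also fails under Assumption 5.

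## 8 Consequences of model misspecification

Let $\hat f_n=\int f_\eta\,d\pi(\eta\mid\mathbf Y_n)$ be the posterior predictive mass function. The squared Hellinger distance $\rho^2(f,g)=\sum_y(\sqrt f-\sqrt g)^2$ is convex in $g$, and is bounded both by $2$ and by the KL divergence. Whenever (C2) holds, it follows that almost surely
$$\limsup_n\int\rho^2\big(f_{\eta_0}(\cdot\mid x),\hat f_n(\cdot\mid x)\big)\,dQ(x)\le\limsup_n\int\min(h,2)\,d\pi(\cdot\mid\mathbf Y_n)\le h(\Theta).$$
So prediction at a new covariate drawn from $Q$ is asymptotically correct when $h(\Theta)=0$, even if $\eta_0$ is discontinuous.

## 9 Conclusion and future work

Both of CB's conclusions follow from the single estimate (U). That estimate holds when functions in the sieve vary little at the resolution of the design, which (2.1) does not ensure.

We have proved sharpness of the radius only for binary regression with random covariates. Our results also do not settle Gaussian priors with fixed covariates when $d\ge2$, or with an unbounded Poisson link and uniform covariates when $d=2$.

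# Appendix

## A Verification of (U) for binary regression and bounded Poisson links

Since $\mu_0$ is bounded, each moment and each exponential moment of $Y_i$ is bounded uniformly in $i$ and $n$. In particular, $S_n=n^{-1}\sum_iY_i^2$ is almost surely bounded, by the fourth-moment proof of the strong law.

**Lemma 2.** *Let $\mathcal F_n$ be non-random families of measurable functions $\mathfrak X\to[-T,T]$. Suppose that, for each $\epsilon>0$, $\mathcal F_n$ is covered by $e^{o(n)}$ supremum-norm balls of radius $\epsilon$ centred at such functions. Then almost surely*
$$\sup_{g\in\mathcal F_n}\big(|Q_ng-EQ_ng|+|M_ng-EM_ng|\big)\to0.$$

*Proof.* Let $\xi$ be $g(x_i)$ or $Y_ig(x_i)$, where $|g|\le T$. For $|t|\le1$,
$$Ee^{t\xi}\le1+tE\xi+t^2E(\xi^2e^{|\xi|})\le e^{tE\xi+Kt^2},$$
where $K\ge1$ depends only on $T$ and $\|\mu_0\|$. By Chernoff's bound, each of the two deviations exceeds $\epsilon\in(0,1]$ with probability at most
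$$2e^{-n\epsilon^2/(4K)}.\tag{A.1}$$
A union bound and the Borel–Cantelli lemma show that eventually both deviations are at most $\epsilon$ at every centre. Moving within a ball changes their sum by at most $\epsilon(2+S_n+\|\mu_0\|)$. Let $\epsilon\downarrow0$ along a sequence. ∎

Put $s_n=(\delta_n/r_n)^{1/2}$, so that $s_n/\delta_n\to\infty$ and $r_ns_n\to0$. In every case $\delta_n^{-d}=O(n)$; in Case III this is because $Q(D_i)=1/n$. Hence $s_n^{-d}=o(n)$.

We claim that for every bounded, uniformly continuous $F:\mathbb R\to\mathbb R$, almost surely,
$$\sup_{\eta\in\mathcal G_n}\big(|(Q_n-Q)F(\eta)|+|(M_n-M)F(\eta)|\big)\to0.\tag{A.2}$$

Cut $\mathfrak X$ by a cubic grid into $O(s_n^{-d})=o(n)$ cells of diameter at most $s_n$. The oscillation of $F(\eta)$ on a cell tends to zero, uniformly over cells and over $\eta\in\mathcal G_n$. For large $n$, these functions are therefore within $\epsilon$ of step functions taking values in a fixed finite set. There are $e^{o(n)}$ such step functions, so Lemma 2 applies.

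For random covariates, $EQ_n=Q$ and $EM_n=M$, and (A.2) follows. For fixed covariates, put $\tau_n(x)=x_i$ on $D_i$. Then
$$EQ_ng=Q(g\circ\tau_n),\qquad EM_ng=Q\big((\mu_0g)\circ\tau_n\big).$$
Since $|\tau_n(x)-x|\le\delta_n$, we have $\|g\circ\tau_n-g\|\to0$ uniformly over $g=F(\eta)$ with $\eta\in\mathcal G_n$. Also $Q|\mu_0\circ\tau_n-\mu_0|\to0$ by dominated convergence. This proves (A.2).

Similarly, Lemma 2 applied to the two functions $\theta_0$ and $b(\theta_0)$ gives $\Delta_n(\theta_0)\to0$ almost surely, with dominated convergence handling fixed covariates.

If $H$ is bounded, we may take $F=\Psi$ and $F=b\circ\Psi$ in (A.2). By (3.2), $n^{-1}\log R_n+h\to0$ uniformly on $\mathcal G_n$. Since $h\ge0$, (U) follows. ∎

## B Verification of (U) for unbounded Poisson links

Both (A.2) and $\Delta_n(\theta_0)\to0$ remain valid here. All estimates below hold almost surely and uniformly over $\eta\in\mathcal G_n$.

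*The term $Q_n\lambda$.* There are partitions of $\mathfrak X$ into cells $D$ of diameter $O(s_n)$ such that
$$\max_D|Q_n(D)/Q(D)-1|\to0.$$
In Case III, use the $D_i$. In Case II, use the Voronoi cells of a maximal $s_n$-separated subset of $\mathfrak X$. Each has diameter at most $2s_n$ and contains the part of $\mathfrak X$ within $s_n/3$ of its centre. Thus $\min_D nQ(D)/\log n\to\infty$, and eventually there are at most $n$ cells. For $\epsilon\in(0,1)$, the binomial Chernoff bound
$$P\big(|Q_n(D)/Q(D)-1|>\epsilon\big)\le2e^{-\epsilon^2nQ(D)/3}$$
is then summable over cells and over $n$, as required.

The function $\log\lambda=\Psi(\eta)$ oscillates by $o(1)$ on each cell. Hence
$$Q_n\lambda=(1+o(1))\,Q\lambda.$$

*The term $M_n\theta$.* Fix an integer $T$ and apply (A.2) to $F=\min(\Psi,T)$. Since $(\theta-T)_+\le e^{-T/2}\sqrt\lambda$ and $y\sqrt\lambda\le y^2+\lambda$,
$$|(M_n-M)\theta|\le o(1)+e^{-T/2}\big(S_n+Q_n\lambda+Q\mu_0^2+Q\lambda\big).$$

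As $T$ is arbitrary, the two estimates give $|\Delta_n(\theta)|=o(1)(1+Q\lambda)$. By (3.2) and (4.1),
$$|n^{-1}\log R_n+h|\le\epsilon_n(1+h)\quad\text{on }\mathcal G_n,\qquad\text{with }\epsilon_n\to0.$$
Once $\epsilon_n\le1/2$, the mean value theorem gives
$$|R_n^{1/n}-e^{-h}|\le\epsilon_n(1+h)e^{(1-h)/2}\le2\epsilon_n.$$
This completes the proofs of Theorems 1 and 2. ∎

## C Verification of (U) for Gaussian priors

Write $\eta=\bar\eta+W$ with $W$ centred. Let $\mathbb H$ be the reproducing kernel Hilbert space of $W$, let $\mathbb K$ be its unit ball, and let $\mathbb B$ be the unit ball of $C(\mathfrak X)$. Let $\Phi$ be the standard normal distribution function. We use three standard facts; see van der Vaart and van Zanten (2008).

1. For an orthonormal basis $(e_j)$ of $\mathbb H$, we have $W=\sum_j\xi_je_j$ almost surely in norm, with iid standard normal $\xi_j$.
2. For $g\in\mathbb H$ and $s>0$, $\ P(\|W-g\|\le s)\ge e^{-\|g\|_{\mathbb H}^2/2}P(\|W\|\le s)>0$.
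3. (Borell's inequality.) If $P(\|W\|\le s)\ge\Phi(a)$ and $t\ge0$, then $P(W\in t\mathbb K+s\mathbb B)\ge\Phi(a+t)$.

Let $N(u)$ be the least number of supremum-norm balls of radius $u$ covering $\mathbb K$. Then
$$\log N(u)=o(u^{-2})\quad\text{as }u\downarrow0.\tag{C.1}$$
This estimate is known and goes back to Goodman; see Kuelbs and Li (1993). We include the argument.

Given $s>0$, choose $k$ so that $W'=\sum_{j>k}\xi_je_j$ satisfies $P(\|W'\|\le s)\ge1/2$. Let $\mathbb K'$ be the unit ball of its Hilbert space. By fact 2 and disjointness of balls, a subset of $t\mathbb K'$ with mutual distances above $2s$ has at most $2e^{t^2/2}$ points. Taking $t=2s/u$, we see that $\mathbb K'$ is covered by at most $2e^{2s^2/u^2}$ balls of radius $u$. The set $\mathbb K$ lies in the sum of $\mathbb K'$ and a bounded set of dimension at most $k$. Hence $\limsup_{u\downarrow0}u^2\log N(2u)\le2s^2$, which proves (C.1).

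*Proof of Theorem 3.* Fix an integer $\beta>h(\Theta)$. Choose $\epsilon_n\to0$ so slowly that $P(\|W\|\le\epsilon_n)\ge\Phi(-\sqrt n)$, and put
$$\mathcal G_n=\bar\eta+(1+\sqrt{2\beta})\sqrt n\,\mathbb K+\epsilon_n\mathbb B.$$
Fact 3 gives $\pi(\mathcal G_n^c)\le\Phi(-\sqrt{2\beta n})\le e^{-\beta n}$. By (C.1), $\mathcal G_n$ is covered by $e^{o(n)}$ balls of any fixed radius. The same holds for its images under the bounded, uniformly continuous maps $\Psi$ and $b\circ\Psi$. Lemma 2 and (3.2) give (U). Apply Lemma 1 for each such $\beta$. ∎

## D Counterexamples

Let $\varphi(u)=16u^2(1-u)^2$ on $[0,1]$, and zero elsewhere. This function is $C^1$, with $0\le\varphi\le1$, $|\varphi'|\le4$ and $\int\varphi>1/2$.

In D.1 and D.2, $Q$ is uniform and $\eta_0\equiv0$. The link is logistic on $[-2,2]$ in the binary model, and exponential on $[-2,\infty)$ in the Poisson model. Elsewhere it may be clipped, as in CB, or continued smoothly subject to Assumption 3. Thus $\theta=\eta$ for all the functions used.

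### D.1 Proof of Theorem 4(a)

Let $\mathfrak X=[0,1]$. For $k\ge4$ and $m=2^k$, define a probability measure $\pi_k$ as follows.

- *Binary model.* Let $\eta(x)=\sum_{j=1}^m\sigma_j\varphi(mx-j+1)$, with independent fair signs $\sigma_j$. Then $h(\eta)=\int_0^1\log\cosh(\varphi/2)>0$, whatever $k$ and the signs.
- *Poisson model.* Let $\pi_k$ be the point mass at $\eta(x)=\log(1+m\varphi(mx))$. Then $h(\eta)\ge\frac12-m^{-1}\log(1+m)\ge\frac14$.

Give $\pi_k$ weight $e^{-k^5}$, and let $A$ be the union of the supports of these measures. Put the remaining mass on the constants $\eta\equiv t\in(0,1]$, according to the distribution function $e^{1-1/t}$. Then $h(A)>0=h(\Theta)$.

*The tail condition.* Under $\pi_k$, both $\|\eta\|$ and $\|\eta'\|$ are at most $4^{k+1}$. For $u\ge1$, the prior probability that either exceeds $u$ is therefore at most $Ce^{-c(\log u)^5}$, for some positive $C,c$. At $u=\exp((\beta n)^{1/4})$ this is $Ce^{-c(\beta n)^{5/4}}$. So (2.1) holds for every $\beta>0$.

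*The contribution of $A$.* Almost surely, for large $n$, the points $0,x_1,\dots,x_n$ are more than $n^{-4}$ apart. For random covariates this holds because failure has probability $O(n^{-2})$. For fixed covariates, use the grid $x_i=i/n$ or the van der Corput sequence.

Take $k=\lceil4\log_2n\rceil$. Each interval $[(j-1)/m,j/m]$ then contains at most one covariate, and the first contains none. In the binary model, the observations involve distinct signs, and averaging any one likelihood factor over its sign gives $1/2$. In the Poisson model, $\lambda(x_i)=1$ for all $i\le n$. In both models $\int R_n\,d\pi_k=1$, so
$$Z_n(A)\ge e^{-k^5}=\exp\{-O(\log^5n)\}.$$

*The contribution of the constants.* By (A.1), $U_n=\sum_i(Y_i-\mu_0)=O(n^{3/5})$ almost surely. For a constant $t\in(0,1]$,
$$\log R_n(t)=tU_n-nh(t),\qquad ct^2\le h(t)\le Ct^2.\tag{D.1}$$
Eventually, then, $R_n(t)\le e^{-cn^{1/3}/2}$ for all $t\ge n^{-1/3}$. By (2.2), the smaller values of $t$ contribute at most $n^2e^{1-n^{1/3}}$. Hence $Z_n(A^c)/Z_n(A)\to0$ almost surely. ∎

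**Remark 1.** Use the prior on constants alone, which satisfies Assumption 5. Integrating $R_n$ over $t\le n^{-1/3}$ and using (D.1) gives $Z_n(\Theta)\ge\exp\{-O(n^{1/3})\}$. For $\epsilon_n=n^{-4/5}$, (2.2) and (D.1) give $Z_n(N_{\epsilon_n})\le n^2\exp(1-\sqrt c\,n^{2/5})$. Thus $\pi(N_{\epsilon_n}\mid\mathbf Y_n)\to0$ almost surely, although $n\epsilon_n\to\infty$.

### D.2 Proof of Theorem 4(b)

On $[0,1]^d$ put $\psi(u)=\prod_l\varphi(u_l)$, and set
$$h_*=\int\log\cosh(\psi/2),\qquad v=\frac14\int\psi^2,\qquad L'=L(4d)^d+1.$$
Fix an integer $k>1/h_*$ with $\sqrt{kv}/2\ge L'+3$.

For each integer $q\ge1$, divide the cube into $m=q^d$ equal cubes, and let $\psi_j$ be the copy of $\psi$ rescaled to the $j$-th. Spread mass $e^{-L'm}$ uniformly over the $2^m$ functions $\eta_\sigma=\sum_j\sigma_j\psi_j$, where $\sigma_j=\pm1$. Each has $h(\eta_\sigma)=h_*$ and $\operatorname{Lip}(\eta_\sigma)\le4dq$. Let $A$ consist of all these functions.

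Put the remaining mass on the constant $t_*\in(0,1)$ with $h(t_*)=h_*-1/k$. Then $h(A)>h(\Theta)$. Moreover,
$$\int e^{L\operatorname{Lip}(\eta)^d}\,d\pi\le1+\sum_{q\ge1}e^{-q^d}<2,$$
which gives the stated tail bound.

Take $n=km$ and let $q\to\infty$. With $V_j=\sum_i(Y_i-\frac12)\psi_j(x_i)$,
$$\log R_n(\eta_\sigma)=\sum_j\sigma_jV_j-\sum_i\log\cosh\Big(\frac12\sum_j\psi_j(x_i)\Big).$$
The last sum does not involve $\sigma$, and equals $nh_*+o_P(m)$ by Chebyshev's inequality.

We have $EV_j^2=kv$ and $EV_j^4\le kv+3(kv)^2\le4(kv)^2$. Hölder's inequality gives
$$E|V_j|\ge\frac{(EV_j^2)^{3/2}}{(EV_j^4)^{1/2}}\ge\frac{\sqrt{kv}}2\ge L'+3.$$
Changing one observation changes $\sum_j|V_j|$ by at most $1$. By the Efron–Stein inequality its variance is at most $n$, so $\sum_j|V_j|\ge(L'+3)m-o_P(m)$.

The function whose signs match those of the $V_j$ has prior mass at least $e^{-(L'+1)m}$. Therefore
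$$\log Z_n(A)\ge-nh_*+2m-o_P(m),$$
whereas
$$\log Z_n(A^c)\le\log R_n(t_*)=-nh_*+m+o_P(m).$$
Thus $\pi(A\mid\mathbf Y_n)\to1$ in probability along $n=kq^d$, and (C2) fails. For the last assertion of (b), take any $\beta\ge1>h_*$ and $L=\beta/a^d$. ∎

### D.3 Proof of Theorem 4(c)

Let $H(t)=\frac12+e^t$ and $\mu_0\equiv1$. When $d\ge3$, let $s(x)$ be the sum of the first three coordinates of $x$. In the one-dimensional example, let $s(x)=x$. In both cases
$$t^3/6\le Q(s\le t)\le t^3\qquad(0\le t\le1).$$
Take $\eta(x)=u-v\,s(x)$ with independent standard normal $u$ and $v$. This prior satisfies (2.1) for every $\beta$. Also $h(\Theta)=0$, since $(u,v)=(-\log2,0)$ gives the truth.

Put $A=\{h\ge1\}$ and
$$B_n=\{2\log n\le u\le2\log n+1,\ \ n^{0.4}\le v\le n^{0.4}+1\}.$$
Then $\pi(B_n)=e^{-o(n)}$. On $B_n$ we have $Q\lambda\ge e^{u-1}Q(s\le1/v)\ge cn^{0.8}$. By (4.1), $B_n\subset A$ for large $n$.

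Since $\sum_iQ(s\le i^{-0.35})<\infty$, almost surely $\min_{i\le n}s(x_i)\ge n^{-0.35}$ for large $n$. On $B_n$ this gives
$$\max_{i\le n}\eta(x_i)\le2\log n+1-n^{0.05}\to-\infty.$$
So all the $\lambda(x_i)$ tend to $1/2$, and $n^{-1}\log R_n\to\frac12-\log2$ uniformly on $B_n$. By (2.2), $Z_n(\Theta)\le n^2$ eventually. Hence, almost surely,
$$\liminf_n\frac1n\log\pi(A\mid\mathbf Y_n)\ge\frac12-\log2>-1\ge-J(A).\qquad∎$$
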